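# Capped Recomputation by Cancellation: A Short Proof of Tractability on Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Recomputing a value saves memory and costs time, and a cap on how often each operator may run keeps that cost under control. Fomin, Koryabkin and Sheludko proved that the cheapest schedule within a memory budget $B$ and caps at most $K$ can be found in time $f(t,K,B)\,\mathrm{poly}(n,L)$ on graphs of treewidth $t$. Their dynamic program stores witness schedules, classifies them by typical sequences, and carries a domination invariant through every transition. We give a self-contained proof that needs none of this machinery. We write the instance as lists of words and rewrite the lists by three rules, each of which leaves the optimum unchanged. The only nontrivial rule cancels a zigzag of allocations and releases, and it is justified by reading the zigzag in two ways.

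## 1 Introduction

A computation that does not fit in memory can discard a value and compute it again later. Choosing what to recompute is hard because distant parts of the graph compete for the same memory, even when they share no data. A small separator limits the data that two parts exchange. It does not limit how finely their executions interleave.

Fomin, Koryabkin and Sheludko [8] overcome this difficulty with an exact algorithm on bounded treewidth (their Theorem 5). Their paper states four theorems and designates none as the main one. We take this one as the main theorem, since its proof is by far the most intricate, and we prove it in full, with zero weights, individual caps and arbitrary nonnegative prices.

**Vertices and edges become the same kind of object.** Each is a list of permitted words, and a schedule is a consistent interleaving of one word from each list. The algorithm combines two lists at a time by brute force.

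**One cancellation keeps the words short.** Allocating $b$ bytes, freeing $b$ and allocating $b$ again is exactly as demanding as allocating $b$ once, whatever runs alongside. This fact and its mirror image bound the length of every stored word.

**The only invariant is the optimum.** We never compare partial schedules. Table 1 shows what this removes.

| | Proof in [8, Appendix G] | This proof |
|---|---|---|
| Stored entry | a type and a witness schedule for a subgraph | a bounded word and its cost |
| Invariant | every witness is dominated, segment by segment, by a stored one | the optimum is unchanged |
| Combining entries | inner dynamic programs at introduce and join nodes | list all interleavings |
| Imported results | concatenation, shift and merge lemmas for typical sequences | none |

*Table 1: The ingredients of the two proofs.*

The theorem belongs to [8], and the cancellation has well-known relatives (Section 4). Our contribution is the shorter argument. Appendices B and C, which are independent of the rest, also give short proofs of the trap-bound and realization theorems of [8].

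## 2 Background and Model

**Capped schedules.** The input is a DAG $(V,E)$ with $n$ vertices. Vertex $v$ has an integer weight $w_v\ge0$, a price $c_v\ge0$ and a cap $k_v\le K$, as in [3, 8].

A *schedule* is a word of *events* $v^+$ (compute $v$) and $v^-$ (delete $v$). The events of $v$ alternate, starting with $v^+$, and $v$ is *resident* from each $v^+$ to the next $v^-$. The event $v^+$ occurs at most $k_v$ times, and only while all predecessors of $v$ are resident. Each of a given set of *targets*, such as the sink, must be computed at least once. Deletion is free, so we assume that nothing is resident at the end.

The *peak* is the largest total weight resident at one time, so an output is charged together with its inputs. The *work* is the sum of the prices of all compute events. We write $\mathrm{OPT}(B)$ for the least work of a schedule with peak at most $B$, or $\infty$ if there is none.

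**Tree decompositions.** A tree decomposition assigns a *bag* of vertices to each node of a tree. Every edge lies within some bag, and the nodes whose bags contain a given vertex form a nonempty subtree. Width $t$ means that bags have at most $h=t+1$ vertices. We write $m$ for the number of nodes and $L$ for the length of the input, including the decomposition.

## 3 Finding the Optimum by Rewriting

**Theorem 1** ([8, Theorem 5]). *From a tree decomposition of width $t$ and an integer $B$, one can compute $\mathrm{OPT}(B)$, and a schedule attaining it if it is finite, in time $f(t,K,B)\,\mathrm{poly}(n,L)$.*

We record memory with two further letters, the *arrows* ${\uparrow}$ (allocate one byte) and ${\downarrow}$ (free one byte). The *height* of a word is its number of ${\uparrow}$ minus its number of ${\downarrow}$.

**Definition 2** (Tasks and runs). A *task* $P$ has a *scope* $V(P)\subseteq V$ and a finite list of *scripts*, each with a cost. A script is a word of arrows and events of $V(P)$, with at most $2K$ events per vertex and all prefix heights in $[0,B]$. If a word is listed more than once, its least cost counts.

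A *run* of a family of tasks is a word of arrows and events of their scopes, with each arrow labelled by one task, such that:

- **(R1)** every prefix has height at most $B$;
- **(R2)** for every task $P$, the subword of arrows labelled $P$ and events of $V(P)$ is a script of $P$.

The subword in (R2) is the *view* of $P$. The cost of a run is the total cost of its views. The *value* of the family is the least cost of a run, or $\infty$ if there is none.

**From a graph to tasks.** The initial family has one task per vertex and one per edge.

- Vertex $v$ has scope $\{v\}$ and scripts $({\uparrow}^{w_v}\,v^+\,v^-\,{\downarrow}^{w_v})^j$ of cost $jc_v$, for $0\le j\le k_v$. We omit $j=0$ if $v$ is a target, and all $j\ge1$ if $w_v>B$.
- Edge $u\to v$ has scope $\{u,v\}$. Its scripts have cost zero and no arrows. They are all words with at most $2K$ events per vertex in which, at each $v^+$, the latest event of $u$ exists and is $u^+$.

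**Lemma 3.** *The initial family has value $\mathrm{OPT}(B)$.*

**Three rules.** We simplify the family as follows.

- **Merge.** Replace tasks $P$ and $Q$ by one task with scope $V(P)\cup V(Q)$. Its scripts are the runs of $\{P,Q\}$, with their costs and without their labels.
- **Hide.** If $v$ is in the scope of only one task, remove it from that scope and erase its events from that task's scripts.
- **Cancel.** In one script, replace a factor ${\uparrow}^b{\downarrow}^b{\uparrow}^b$ by ${\uparrow}^b$, or a factor ${\downarrow}^b{\uparrow}^b{\downarrow}^b$ by ${\downarrow}^b$, where $b\ge1$. Keep the cost.

**Lemma 4.** *Each rule preserves the value of the family.*

For Cancel, consider the *hill* $H={\uparrow}^b{\downarrow}^b$ and the *dip* $D={\downarrow}^b{\uparrow}^b$. Then

$$
{\uparrow}^b{\downarrow}^b{\uparrow}^b=H\,{\uparrow}^b={\uparrow}^b D,
\qquad
{\downarrow}^b{\uparrow}^b{\downarrow}^b={\downarrow}^b H=D\,{\downarrow}^b. \tag{1}
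$$

So deleting a hill turns the long script into the short one, and inserting a dip turns it back. Neither change raises the peak.

Call a script *reduced* if Cancel does not apply to it.

**Lemma 5.** *A reduced script whose scope has at most $h$ vertices has length at most $\ell=2Kh+(2Kh+1)B(B+1)$.*

**The algorithm.** Root the decomposition, and place each initial task at one node whose bag contains its scope. Visit the nodes bottom-up, and at each node do the following.

1. Start a task with empty scope and a single, empty script of cost zero.
2. Merge into it, one at a time, the tasks placed at this node and those passed up by its children.
3. Hide every vertex of its scope that is outside the parent's bag, and pass the task up. At the root, hide every vertex.

After every Merge or Hide, apply Cancel as long as possible and keep only the cheapest copy of each script. Return the least cost of a script in the final task.

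The complete proof is in Appendix A.

## 4 Related Work

**Typical sequences.** Lagergren and Arnborg [13] and Bodlaender and Kloks [5] introduced typical sequences for computing width parameters. Later accounts include [4] and the simplified presentation in [1]. Cancel is a special case of their shortening operation, written in unit steps, and the bound behind Lemma 5 is essentially theirs. We do not use their domination order or its composition lemmas. The idea of recording the entire event history of the bag vertices comes from [8].

Giannopoulou et al. [9] and Bojańczyk and Pilipczuk [6] replace typical sequences by bounds on how often two parts of a layout alternate, for cutwidth and treewidth respectively. The unimodality argument in Lemma 5 parallels one in [9]. Neither paper treats recomputation or work.

**Shortening memory profiles.** The closest relative of Cancel is due to Schmidt-Schauß and Dallmeyer [16]. They shorten the space profiles of independent processes by local patterns while preserving the least peak of an interleaving. Similar cancellations appear in rainflow counting [2] and one-dimensional persistence [10]. Jin et al. [12] replace subgraphs by dominant schedules in the setting without recomputation.

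**Elimination.** Merge and Hide are parallel composition and hiding from process algebra [11]. Applying them along a decomposition is variable elimination [7].

## 5 Limitations

The running time is exponential in the parameters, and we have not implemented the algorithm. Polynomial dependence on $B$ would imply P = NP, already for $t=2$ and fixed $K$ [8, Theorem 4]. We do not revisit that hardness theorem or the experiments of [8].

## 6 Conclusion

Capped recomputation on bounded treewidth can be solved by plain elimination on lists of words. The one obstacle is that the words grow, and the identities (1) remove it.

## Generative AI usage statement

This note was written by an AI system. Its proofs have not been machine-checked.

## References

1. E. Althaus and S. Ziegler. Optimal tree decompositions revisited: a simpler linear-time FPT algorithm. arXiv:1912.09144.
2. C. Amzallag, J. P. Gerey, J. L. Robert and J. Bahuaud. Standardization of the rainflow counting method for fatigue analysis. *Int. J. Fatigue* 16, 1994.
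3. B. Bartan, H. Li, H. Teague, C. Lott and B. Dilkina. Moccasin: efficient tensor rematerialization for neural networks. ICML, 2023.
4. H. L. Bodlaender, L. Jaffke and J. A. Telle. Typical sequences revisited: computing width parameters of graphs. STACS, 2020.
5. H. L. Bodlaender and T. Kloks. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms* 21, 1996.
6. M. Bojańczyk and M. Pilipczuk. Optimizing tree decompositions in MSO. arXiv:1701.06937.
7. R. Dechter. Bucket elimination: a unifying framework for reasoning. *Artificial Intelligence* 113, 1999.
8. I. Fomin, I. Koryabkin and B. Sheludko. Peak-memory schedules you can trust: exact realization, certified optimality, and the limits of recomputation for inference. arXiv:2610.23328, 2026.
9. A. C. Giannopoulou, M. Pilipczuk, J.-F. Raymond, D. M. Thilikos and M. Wrochna. Cutwidth: obstructions and algorithmic aspects. arXiv:1606.05975.
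10. M. Glisse. Fast persistent homology computation for functions on ℝ. arXiv:2301.04745.
11. C. A. R. Hoare. *Communicating Sequential Processes*. Prentice Hall, 1985.
12. C. Jin, M. Purohit, Z. Svitkina, E. Vee and J. R. Wang. New tools for peak memory scheduling. arXiv:2312.13526.
13. J. Lagergren and S. Arnborg. Finding minimal forbidden minors using a finite congruence. ICALP, 1991.
14. E. L. Lawler. Optimal sequencing of a single machine subject to precedence constraints. *Management Science* 19, 1973.
15. J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1976.
16. M. Schmidt-Schauß and N. Dallmeyer. Optimizing space of parallel processes. arXiv:1902.08422.

## Appendix overview

Sections A.1–A.4 prove Theorem 1, and the optional Section A.5 sharpens its running time. Appendices B and C treat the two other results named in the title of [8].

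## A The rewriting algorithm

### A.1 Proof of Lemma 3

Take a schedule with peak at most $B$. Write ${\uparrow}^{w_v}$ just before each $v^+$ and ${\downarrow}^{w_v}$ just after each $v^-$, labelled by the task of $v$. The result is a run whose cost is the work.

Conversely, erase the arrows from a run. The vertex tasks enforce alternation, caps and targets, and the edge tasks enforce that inputs are resident. We thus obtain a schedule whose work is the cost. At any point of the run, the view of a resident vertex $v$ has height $w_v$, and all other views have nonnegative height. By (R1), the resident weight is at most $B$. ∎

### A.2 Proof of Lemma 4

For each rule we convert runs in both directions without increasing the cost.

**Merge.** A run of $\{P,Q\}$ has prefix heights in $[0,B]$ and at most $2K$ events per vertex, so it is a legal script. In a run of the old family, the letters seen by $P$ or $Q$ form a run of $\{P,Q\}$. Indeed, (R2) is inherited, and (R1) holds because the other views never have negative height. Relabelling the arrows of $P$ and $Q$ therefore gives a run of the new family.

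Conversely, the view of the merged task comes from a run of $\{P,Q\}$ of the same cost. Copy the labels of that run back.

**Hide.** In one direction, erase the events of $v$ from the run. In the other, the view came from an old script of the same cost, so reinsert the events of $v$ at places that restore this script. Neither change affects a height or the view of another task.

**Cancel.** By (1), the short script is the long one with a factor of height zero removed. Its prefix heights therefore remain in $[0,B]$.

Suppose a run uses the long script. Delete the letters of the hill $H$ in (1), however they are scattered through the run. Each prefix of the run loses a prefix of $H$, which has nonnegative height, so (R1) is preserved. The view becomes the short script.

Suppose a run uses the short script. Insert the dip $D$ of (1) in one piece, at a point that restores the long script. Every prefix of $D$ has height at most zero, and $D$ itself has height zero, so (R1) is preserved.

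Neither change affects another view. ∎

### A.3 Proof of Lemma 5

The script has at most $2Kh$ events, which cut it into at most $2Kh+1$ *stretches* of arrows. Split one stretch into maximal *blocks* of equal arrows, of lengths $b_1,\dots,b_r$. These lengths lie in $\{1,\dots,B\}$, because prefix heights lie in $[0,B]$.

If $b_{i-1}\ge b_i\le b_{i+1}$, then Cancel applies with $b=b_i$. In a reduced script, $b_{i-1}\ge b_i$ therefore forces $b_i>b_{i+1}$. So the lengths form a strictly increasing sequence followed by a strictly decreasing one. Their sum is at most $2(1+\dots+B)=B(B+1)$. ∎

### A.4 Proof of Theorem 1

**Correctness.** Every task handled at a node $x$ has its scope inside the bag of $x$. A vertex of this bag that is missing from the parent's bag occurs only in bags at or below $x$. After step 2, it is therefore in the scope of no other task, and Hide applies.

Adding the task of step 1 and dropping costlier duplicates do not change the value. By Lemmas 3 and 4, the value is $\mathrm{OPT}(B)$ throughout. At the end a single task remains, and its runs are its scripts. Its cheapest script thus costs $\mathrm{OPT}(B)$, and its list is empty if no schedule exists.

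**Time.** The initial scripts are reduced, and the algorithm reduces every new script. By Lemma 5, each task entering a Merge or Hide has scripts of length at most $\ell$ over at most $2h+2$ letters. Brute force carries out the rule and the subsequent cancellations in a number of operations that depends only on $t$, $K$ and $B$. There are $O(n+|E|+m)$ merges and hides, and every cost is a sum of at most $Kn$ prices. This gives the stated bound.

**The schedule.** Record where each script came from. Starting from the cheapest final script, undo the rules by the explicit conversions of A.2, and then erase the arrows. Each intermediate run has length at most $2\ell$ times the number of tasks, so this stays within the bound. ∎

### A.5 A sharper running time

Merge need only list the runs in which every block of the two scripts is contiguous. To see this, take a run of the whole family. Gather each block of ${\uparrow}$ at its last arrow and each block of ${\downarrow}$ at its first. No view changes, and postponing ${\uparrow}$ or advancing ${\downarrow}$ preserves (R1). The proof for Merge then applies to the gathered run.

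By A.3, a reduced stretch has at most $2B$ blocks and is determined by its first arrow and two subsets of $\{1,\dots,B\}$. A task therefore has at most

$$(2h+1)^{2Kh}\,(2\cdot4^B)^{2Kh+1}$$

reduced scripts. Each consists of $O(Kh(B+1))$ events and blocks, so a pair of scripts has $2^{O(Kh(B+1))}$ runs to list. Since $|E|\le tn$, the rewriting takes

$$2^{O(Kh(B+\log 2h))}\,(n+m)$$

operations, counting an addition or comparison of costs as one. The simpler proof thus loses nothing against the parameter bounds in [8].

## B Trap bounds

Here every operation $v$ runs once. It allocates buffers of total size $a(v)$ and uses scratch $s(v)$, and we put $e(v)=a(v)+s(v)$. An *ideal* is a set of operations closed under predecessors. A buffer is live after an ideal $X$ if it has been produced and either is pinned or has a consumer outside $X$. External inputs count as already produced.

Let $M(X)$ be the live size. A topological order $v_1,\dots,v_n$ with prefixes $S_i$ has peak $\max_i[M(S_{i-1})+e(v_i)]$, and $\mathrm{OPT}_1$ is the least peak. Let $A_v$ be the strict ancestors of $v$, and let $Z_v$ be the operations other than $v$ and its descendants. Define

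$$\mu_v(Y,Z)=e(v)+\min\{M(X):X\text{ an ideal},\ Y\subseteq X\subseteq Z\},$$

$$\mathcal G=\max_v\mu_v(A_v,Z_v),\qquad
\mathcal F=\max_R\min_v\mu_v(A_v,R),\qquad
\mathcal R=\max_T\min_v\mu_v(T\setminus\{v\},Z_v).$$

In $\mathcal F$, the set $R$ is a proper ideal and $v$ is minimal outside it. In $\mathcal R$, the set $T$ is a nonempty ideal and $v$ is maximal in it.

**Theorem 6** ([8, Theorem 3]). *(a) Both $\mathcal F$ and $\mathcal R$ lie between $\mathcal G$ and $\mathrm{OPT}_1$. (b) Each is computable with $O(n^2)$ minimum cuts. (c) Neither dominates the other. (d) On binary in-trees and on pairwise merges, $\mathrm{OPT}_1/\mathcal F$ is unbounded and $\mathcal R=\mathrm{OPT}_1$.*

The greedy rule below is Lawler's [14] and is also used in [8]. The examples are from [8], the last one slightly adapted. One pair of identities replaces the separate soundness, domination and saturation arguments given there.

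*Proof.* We claim that

$$\mathcal F=\min_{\text{orders}}\max_i\mu_{v_i}(A_{v_i},S_{i-1}),\qquad
\mathcal R=\min_{\text{orders}}\max_i\mu_{v_i}(S_{i-1},Z_{v_i}).\tag{2}$$

Shrinking the interval $[Y,Z]$ cannot decrease $\mu_v$. In any order, the first $v_i$ outside $R$ is minimal outside $R$ and has $S_{i-1}\subseteq R$. The last $v_i$ in $T$ is maximal in $T$ and has $S_{i-1}\supseteq T\setminus\{v_i\}$. Hence each right side of (2) is at least the left side.

For equality, build the order greedily, forwards for $\mathcal F$ and backwards for $\mathcal R$. Always choose the vertex attaining the inner minimum for the current ideal. Every term on the right is then one of the quantities maximized on the left.

(a) Both intervals in (2) contain $S_{i-1}$ and lie within $[A_{v_i},Z_{v_i}]$. So each term lies between the term of $v_i$ in $\mathcal G$ and the true cost $M(S_{i-1})+e(v_i)$.

(b) The greedy rule evaluates $\mu$ at most $n^2$ times. For one evaluation, give each operation $u$ weight $a(u)$ and let it require its predecessors. Give each unpinned buffer a node of weight minus its size, requiring its producer and consumers. Force $Y$ in and the operations outside $Z$ out. Up to an additive constant, $\mu$ is the least weight of a set closed under these requirements. Such a set is found by one minimum cut [15].

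(d) Taking $X=A_v$ gives $\mathcal F\le\max_v[e(v)+M(A_v)]$.

Consider a complete binary in-tree of height $d\ge1$ with unit outputs, whose leaves are fed by a zero-weight source. Then $\mathcal F\le3$, and depth-first evaluation gives $\mathrm{OPT}_1\le d+2$. Let $T$ consist of the source and the vertices of height at most one, and let $v$ be maximal in $T$. There are $d+1$ subtrees hanging off the path from $v$ to the root. An ideal $X$ between $T\setminus\{v\}$ and $Z_v$ meets each of them, and a highest vertex of $X$ in each is live. Thus $\mathcal R\ge d+2$.

Next let a source feed $k\ge2$ unit values, with one merge consuming each pair and a sink consuming the merges. All other weights are zero. Then $\mathcal F\le2$ and $\mathrm{OPT}_1\le k$. Let $T$ consist of the source and the values, and let $v$ be a value. In any ideal between $T\setminus\{v\}$ and $Z_v$, each other value is live, since its merge with $v$ has not run. Thus $\mathcal R\ge k$. In both families, (a) gives $\mathcal R=\mathrm{OPT}_1$.

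(c) Part (d) gives $\mathcal R>\mathcal F$. For the converse, let a source produce two buffers of size 2, each consumed by its own operation with scratch 1 and no output. Taking $R$ to be the source alone gives $\mathcal F\ge5$. In $\mathcal R$ the source costs 4, and either consumer costs at most 3 by placing the other in $X$. ∎

## C Exact realization

The saving here is small: we argue directly, without the adjacent swaps and the simulation invariant of [8]. A generated program is a sequence of *units*, and the contract of [8] assumes the following.

- **(C1)** The bytes each unit reads and writes are known, including external state.
- **(C2)** The owners of each buffer are as recorded, and accesses finish before its release.
- **(C3)** Each unit writes a deterministic function of what it reads.
- **(C4)** Each unit performs its recorded allocation events.
- **(C5)** These events do not depend on the other live memory.
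- **(C6)** Emitting a new order adds no events.

Emission allocates each buffer with its producer and drops each name after its last use. In the model of Appendix B, $e(v)$ is the largest recorded rise in memory during unit $v$. An order is *admissible* if it respects the recorded ownership constraints and preserves the relative order of any two units that touch a common byte which one of them writes.

**Theorem 7** ([8, Theorem 1]). *Under the contract, every admissible order gives the original results and has exactly the modeled peak.*

*Proof.* A writer of a byte keeps its position relative to every other unit touching that byte. So each read, and each byte of the final state, has the same last writer in both orders, or none in either. By (C1), (C3) and induction along the original order, every unit reads and writes the same values.

By (C2) and (C6), a buffer is held between two units exactly when it has been produced and either is pinned or awaits a consumer. Unit $v_i$ therefore starts at memory $M(S_{i-1})$. By (C4) and (C5), its highest point is $M(S_{i-1})+e(v_i)$. The maximum over $i$ is the modeled peak. ∎
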